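# The Exact Asymptotic Behavior of the Image Space Reconstruction Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract.* The Image Space Reconstruction Algorithm (ISRA) minimizes $\frac12\|Ax-b\|_2^2$ over $x\ge0$, for nonnegative data with $A^Tb>0$. Han, Han, Neumann, and Prasad proved that it converges linearly when its limit is strictly complementary and the reduced Hessian matrix is positive definite. We remove both hypotheses. For every positive starting vector, each component of the iterates is asymptotic to a positive constant times $q^k k^{-\alpha_1}(\log k)^{-\alpha_2}(\log\log k)^{-\alpha_3}\cdots$. The product is finite, and its parameters are determined by the data through a chain of convex quadratic programs.

If a strictly complementary minimizer exists, then the algorithm either reaches its limit in one step or converges Q–linearly, and we find the exact factor for almost every starting vector. Otherwise the error has an expansion in $1/k,\ 1/(k\log k),\dots$ with a summable remainder. We also characterize the lists of componentwise rates which can occur.

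*Mathematics subject classification (2020):* 65F20, 65K05, 90C20, 39A30.

*Keywords and phrases:* nonnegative least squares, ISRA, rate of convergence, strict complementarity, iterated logarithms.

## 1. Introduction

Let $A$ be a nonnegative $m\times n$ matrix with columns $a_1,\dots,a_n$, let $b\in\mathbb R^m$ be nonnegative, and put $Q=A^TA$ and $c=A^Tb$. The ISRA algorithm of Daube–Witherspoon and Muehllehner [8] solves the problem

$$\min\ f(x)=\tfrac12\|Ax-b\|^2,\quad\text{subject to}\quad x\ge0,\tag{1.1}$$

by choosing $x^0>0$ and iterating

$$x^{k+1}=F(x^k),\qquad F(x)_j=\frac{c_jx_j}{(Qx)_j}.\tag{1.2}$$

Here $\|\cdot\|$ is the Euclidean norm. We assume throughout that $c>0$. A component with $c_j=0$ can be set to zero and deleted, see [11, Remark 1.1].

The convergence of (1.2) was studied by De Pierro [9] and by Eggermont [10], who proved that $x^k$ tends to a minimizer $x^*$. The vector of Lagrange multipliers is $\mu=Qx^*-c$, and $x^*$ is *strictly complementary* if $x^*+\mu>0$. Archer and Titterington [1] found a rate matrix for the case $\mu=0$. Nonzero multipliers are covered by the following result.

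THEOREM 1.1. (Han, Han, Neumann, and Prasad [11, Theorem 3.2]) *Let $S$ be the support of $x^*$, let $T=Q_{SS}$, and let $D=\operatorname{diag}(x_j^*/c_j)_{j\in S}$. If $x^*$ is strictly complementary and $T$ is positive definite, then the asymptotic rate of convergence is the larger of the spectral radius of $I-DT$ and $\max_{j\notin S}c_j/(Qx^*)_j$, and it is less than $1$.*

The same authors show that convergence is sublinear when $x^*$ is not strictly complementary, but they do not find its order. Both hypotheses exclude common problems. The matrix $T$ is singular whenever (1.1) has more than one minimizer. Strict complementarity fails whenever $Ax=b$ has a nonnegative solution but no positive one.

In this paper we determine the rate without either hypothesis. We attach to $(A,b)$ an integer $d$, its *depth*, which is zero exactly when a strictly complementary minimizer exists. We prove the following.

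1. For every $x^0>0$ and every $j$ there is a constant $C_j>0$ such that
$$x_j^k\sim C_j\,q_j^k\,k^{-\alpha_{j1}}(\log k)^{-\alpha_{j2}}(\log\log k)^{-\alpha_{j3}}\cdots,$$
with $d$ exponents. The numbers $q_j$ and $\alpha_{j\ell}$ depend only on $A$ and $b$ (Theorem 3.2).

2. If $d=0$, then either $x^1=x^*$ or $\|x^{k+1}-x^*\|/\|x^k-x^*\|$ has a limit in $(0,1)$, whatever the rank of $T$. For almost every $x^0$ the rate is given by the formula of Theorem 1.1 with the zero eigenvalues of $DT$ discarded (Theorem 3.4).

3. If $d\ge1$, then for every $x^0>0$
$$x^k=x^*+\frac{u^1}{k}+\frac{u^2}{k\log k}+\frac{u^3}{k\log k\,\log\log k}+\cdots,$$
with $d$ nonzero terms after $x^*$ and an explicitly bounded, summable remainder. The vectors $Au^\ell$ do not depend on $x^0$ (Theorem 3.5).

4. A simple condition is necessary and sufficient for a list of rates as in item 1 to come from some problem (1.1) (Theorem 4.1).

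Several related results are known. Sha, Saul, and Lee [16] found the geometric decay of components with positive multipliers for a wider class of multiplicative updates. Badeau, Bertin, and Vincent [3] studied the exponential and asymptotic stability of such updates. For entropic mirror descent, which is a different iteration, Azizian, Iutzeler, Malick, and Mertikopoulos [2] obtain linear and sublinear local rates. Chen and So [5] prove its linear convergence under strict complementarity and a Kurdyka–Łojasiewicz condition. Holmes [12] shows that a fit based on Tyler's iteration converges either geometrically or with exact order $1/k$, and expansions for critical Tyler and Sinkhorn iterations appear in [18].

The work closest to ours in method is that of Soudry, Hoffer, Nacson, Gunasekar, and Srebro [17, Theorem 13]. They show that gradient descent for exponentially tailed losses on separable data equals a combination of iterated logarithms plus a bounded term, with coefficients given by a recursive chain of maximum margin problems. Our chain of quadratic programs is an adaptation of theirs. Our first step, which splits off the support of $x^*$, resembles the decomposition of Ji and Telgarsky [14]. These theorems do not apply to (1.2), and a bounded remainder would not suffice for items 1 and 3. We need the remainder to converge, and we need to estimate its increments.

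Section 2 constructs the chain and proves the auxiliary lemmas. Section 3 contains the rate of convergence theorems. In Section 4 we prove the converse and work out some examples.

## 2. Preliminaries

The vector $p=Ax^*$ is the projection of $b$ on the cone spanned by the columns of $A$. Hence $p$ and $\mu=A^Tp-c\ge0$ are the same for all minimizers. If $f^*$ is the minimum value, then

$$f(x)-f^*=\tfrac12\|Ax-p\|^2+\mu^Tx,\tag{2.1}$$

and the set of minimizers is $X^*=\{x\ge0: Ax=p,\ \mu^Tx=0\}$. Let $S_0$ be the union of their supports. It is nonempty because $c>0$. Put

$$w=A^Tp,\qquad q_j=c_j/w_j\in(0,1],\qquad v_j=a_j/w_j,\qquad V=[v_1,\dots,v_n].$$

In terms of $y_j^k=w_jx_j^k$ and $r^k=Ax^k-p=Vy^k-p$, iteration (1.2) reads

$$y_j^{k+1}=\frac{q_j\,y_j^k}{1+v_j^Tr^k}.\tag{2.2}$$

The first lemma is essentially due to Eggermont [10]. We include a proof because we need more than convergence.

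LEMMA 2.1. *For every $x^0>0$, the iterates converge to a minimizer $x^*$ with support $S_0$, and $\sum_k\|r^k\|^2<\infty$.*

*Proof.* Fix $\bar x\in X^*$ and put $K(x)=\sum_jc_j\big(\bar x_j\log(\bar x_j/x_j)-\bar x_j+x_j\big)\ge0$, where $0\log0=0$. For $x>0$, let $g=Qx-c$ and $\delta=x-F(x)$, so that $\delta_j=x_jg_j/(Qx)_j$. Since $Q$ is symmetric and nonnegative,
$$\delta^TQ\delta\le\sum_j(Qx)_j\delta_j^2/x_j=g^T\delta.$$
Thus $2f(x)-2f(F(x))\ge g^T\delta$. From $\log t\ge1-1/t$ we get
$$K(x)-K(F(x))\ge-\bar x^Tg+c^T\delta=(x-\bar x)^Tg-g^T\delta.$$
Consequently, step $k$ decreases $K+2(f-f^*)$ by at least
$$(x^k-\bar x)^T(Qx^k-c)=\|r^k\|^2+\mu^Tx^k.$$

These numbers are therefore summable, and $K(x^k)$ is bounded. So $\{x^k\}$ is bounded, its cluster points are minimizers, and their supports contain that of $\bar x$. Now take $\bar x$ to be a cluster point. Then $K+2(f-f^*)$ decreases to zero along the iterates, and $x^k\to\bar x$. □

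Call a matrix $U$ *pointed* if $Uz\ne0$ for all nonzero $z\ge0$. In that case $\|z\|\le C\|Uz\|$ for $z\ge0$, so the problem

$$\min\ \tfrac12\|Uz\|^2-\mathbf 1^Tz,\quad\text{subject to}\quad z\ge0,\tag{2.3}$$

has a nonempty compact set $Z^*$ of minimizers. The vector $s=Uz$ is the same for all $z\in Z^*$. The optimality conditions give
$$\nu:=U^Ts-\mathbf 1\ge0,\qquad Z^*=\{z\ge0:Uz=s,\ \nu^Tz=0\}.$$
In particular $s\ne0$. The union $S(U)$ of the supports of the minimizers is nonempty, and by averaging it is the support of one minimizer.

DEFINITION 2.2. (The chain) Put
$$N_0=\{j:\mu_j>0\},\qquad J_1=\{1,\dots,n\}\setminus(S_0\cup N_0),\qquad W_0=\operatorname{span}\{v_j:j\in S_0\}.$$
For $\ell\ge1$, let $P_\ell$ be the orthogonal projector onto $W_{\ell-1}^\perp$. If $J_\ell\neq\emptyset$, let $U_\ell$ have the columns $P_\ell v_j$, $j\in J_\ell$, and let $s_\ell$ be the vector $s$ of (2.3) for $U=U_\ell$. Set
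$$\alpha_{j\ell}=v_j^Ts_\ell\quad(1\le j\le n),\qquad S_\ell=S(U_\ell),\qquad N_\ell=\{j\in J_\ell:\alpha_{j\ell}>1\},$$
$$J_{\ell+1}=J_\ell\setminus(S_\ell\cup N_\ell),\qquad W_\ell=W_{\ell-1}+\operatorname{span}\{v_j:j\in S_\ell\}.$$
The *depth* is the first $d\ge0$ for which $J_{d+1}=\emptyset$.

By Lemma 2.1, the following are equivalent: $d=0$; some minimizer is strictly complementary; the ISRA limit is strictly complementary.

We write $E_0=W_0$ and $E_\ell=W_\ell\cap W_{\ell-1}^\perp$ for $\ell\ge 1$. Let $\Pi_\ell$ be the orthogonal projector onto $E_\ell$, and put $s_0=0$. For $\ell\ge1$, the space $E_\ell$ is spanned by the vectors $P_\ell v_j=\Pi_\ell v_j$, $j\in S_\ell$.

LEMMA 2.3. *Each $U_\ell$ is pointed, so the chain is well defined. For $1\le\ell\le d$ we have $0\ne s_\ell\in E_\ell$, and $d\le\operatorname{rank}A-1$. The sets $S_0,\dots,S_d,N_0,\dots,N_d$ partition $\{1,\dots,n\}$. Moreover, $\alpha_{j\ell}=1$ for $j\in S_\ell\cup J_{\ell+1}$, and $\alpha_{j\ell}=0$ for $j\in S_0\cup\dots\cup S_{\ell-1}$.*

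*Proof.* Suppose that $\ell\ge1$ and that $U_\ell$ is pointed. Let $z\ge0$ be supported in $J_{\ell+1}$, with $\sum_jz_jv_j\in W_\ell$. Then $U_\ell(z-z')=0$ for some $z'$ supported in $S_\ell$. Let $\bar z$ be a minimizer of (2.3), for $U=U_\ell$, with support $S_\ell$.

For small $t>0$, the vector $\bar z+t(z-z')$ is nonnegative and has image $s_\ell$, and $\nu$ vanishes on its support. It is therefore a minimizer, and the definition of $S_\ell$ forces $z=0$. Thus $U_{\ell+1}$ is pointed. The same argument, applied to (1.1) in the variables $y$, shows that $U_1$ is pointed.

Since $s_\ell\ne0$ lies in $E_\ell$, the dimension of $W_\ell$ increases at each level. The other claims follow from the optimality conditions and from $s_\ell\perp W_{\ell-1}$. □

The next lemma will be applied once at each level. It assumes no rate for the convergence of the perturbation. Logarithms and exponentials of vectors are taken componentwise, and $\circ$ is the componentwise product.

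LEMMA 2.4. *Let $U$ be pointed, and let $h_k>0$ satisfy $h_k\to0$ and $\sum h_k=\infty$. Let $z^k$ be positive vectors such that $h_kz^k\to0$ and such that*
$$\eta^k=\log z^k-\sum_{i<k}h_i(\mathbf 1-U^TUz^i)$$
*converges. Then $z^k$ converges to a minimizer of (2.3) with support $S(U)$.*

*Proof.* Put $S=S(U)$, $\eta=\lim\eta^k$, and $\zeta^k=z^k\circ\exp(\eta-\eta^k)$. Then $\zeta_j^k/z_j^k\to1$ and
$$\log\zeta^k=\eta+\sum_{i<k}\delta^i,\qquad\delta^k=-h_k\big(\nu+U^T(Uz^k-s)\big)\to0.$$
Let $U_S$ consist of the columns of $U$ indexed by $S$. Since $\nu_S=0$, every $\zeta^k$ lies in
$$\mathcal M=\{z>0:\log z_S-\eta_S\in\operatorname{range}U_S^T\}.$$

As in Birch's theorem [4], let $z^*$ minimize $\sum_{j\in S}z_j(\log z_j-\eta_j-1)$ over $Z^*$. The set $Z^*$ contains a vector which is positive on $S$, and $t\log t$ has slope $-\infty$ at $0$. Hence $z_S^*>0$, and the Lagrange conditions give $\log z_S^*-\eta_S\in\operatorname{range}U_S^T$. Define
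$$K(z)=\sum_j\big(z_j^*\log(z_j^*/z_j)-z_j^*+z_j\big),\qquad\Gamma(z)=\|Uz-s\|^2+\nu^Tz.$$

We claim that a sequence in $\mathcal M$ along which $\Gamma\to0$ converges to $z^*$. It is bounded because $U$ is pointed, and each cluster point $\bar z$ lies in $Z^*$. Since $U_S(\bar z_S-z_S^*)=0$, every $z\in\mathcal M$ satisfies
$$\sum_{j\in S}(\bar z_j-z_j^*)(\log z_j-\log z_j^*)=0.$$
As $z\to\bar z$, the $j$th term tends to a limit in $[0,\infty]$ which is zero only if $\bar z_j=z_j^*$. This proves the claim. Hence for each $\epsilon>0$ there is a $\gamma>0$ such that

$$z\in\mathcal M,\quad K(z)\ge\epsilon\quad\Longrightarrow\quad\Gamma(z)\ge\gamma.\tag{2.4}$$

Since $e^t\le1+t+t^2$ for $|t|\le1$, we have for large $k$
$$\begin{aligned}K(\zeta^{k+1})-K(\zeta^k)&\le(\zeta^k-z^*)^T\delta^k+\sum_j\zeta_j^k(\delta_j^k)^2\\&=-h_k\Gamma(\zeta^k)-h_k(U\zeta^k-s)^TU(z^k-\zeta^k)+\sum_j\zeta_j^k(\delta_j^k)^2.\end{aligned}$$
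Now $\|\zeta^k\|^2\le C(1+\Gamma(\zeta^k))$, $\|z^k-\zeta^k\|=o(\|\zeta^k\|)$, and $h_k\zeta^k\to0$. So the last two terms are $o(h_k)(1+\Gamma(\zeta^k))$. For large $k$ we obtain
$$K(\zeta^{k+1})-K(\zeta^k)\le h_k\big(-\tfrac12\Gamma(\zeta^k)+o(1)\big).$$

By (2.4), from some index on, $K$ drops by at least $\gamma h_k/4$ whenever $K(\zeta^k)\ge\epsilon$, and it never rises by more than $\epsilon$ in one step. As $\sum h_k=\infty$, we eventually have $K(\zeta^k)\le2\epsilon$. Thus $\zeta^k\to z^*$, and so $z^k\to z^*$. □

Two further lemmas are needed for the linear case. The first is standard. Let $\mathcal B_\vartheta$ be the Banach space of sequences $e=(e^k)_{k\ge0}$ in $\mathbb R^n$ with norm $\sup_k\vartheta^{-k}\|e^k\|$.

LEMMA 2.5. *If $M\in\mathbb R^{n\times n}$ has no eigenvalue of modulus $\vartheta>0$, then $e\mapsto(e^{k+1}-Me^k)_k$ maps $\mathcal B_\vartheta$ onto itself. The dimension of its kernel is the number of eigenvalues of modulus less than $\vartheta$, counted with multiplicity.*

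*Proof.* Let $\Pi_<$ and $\Pi_>$ be the spectral projectors for the eigenvalues of modulus below and above $\vartheta$. A preimage of $g\in\mathcal B_\vartheta$ is
$$e^k=\sum_{i<k}M^{k-1-i}\Pi_<g^i-\sum_{i\ge k}M^{k-1-i}\Pi_>g^i,$$
where negative powers are taken on the range of $\Pi_>$. The kernel consists of the sequences $M^ke^0$ with $\Pi_>e^0=0$. □

Let $\mathcal K$ be the space of vectors which are constant on each irreducible diagonal block of $Q$. Then $F(x\circ\exp\psi)=F(x)$ for $\psi\in\mathcal K$. Hence $\xi\mapsto\log F(\exp\xi)$ induces a map $\Phi$ of $\mathbb R^n/\mathcal K$ into itself.

LEMMA 2.6. *The map $\Phi$ is a diffeomorphism onto an open set.*

*Proof.* The derivative of $\log F(\exp\xi)$ is $I-B$, where $B=\operatorname{diag}(Qx)^{-1}Q\operatorname{diag}(x)$ and $x=\exp\xi$. The matrix $B$ is stochastic and is a direct sum of irreducible blocks. Its generalized eigenspace for the eigenvalue $1$ is therefore $\mathcal K$, and $\Phi'$ is nonsingular.

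If $F(x)$ and $F(x')$ are proportional on each block, then on each block both $x$ and $x'$ are positive eigenvectors of $\operatorname{diag}(F(x)_j/c_j)\,Q$. By the Perron–Frobenius theorem they are proportional on each block. Thus $\Phi$ is injective. □

## 3. Rate of Convergence of ISRA

Define
$$L_0(k)=k,\qquad L_\ell=\log L_{\ell-1},\qquad h_0=1,\qquad h_\ell=\frac1{L_0L_1\cdots L_{\ell-1}}.$$
Thus $h_1=1/k$ and $h_2=1/(k\log k)$. For $\ell\ge1$ we have $L_\ell'=h_\ell$ and

$$\log h_\ell=-L_1-\dots-L_\ell,\qquad L_\ell(k+1)-L_\ell(k)=h_\ell(k)+O(k^{-2}).\tag{3.1}$$

We consider only large $k$, start all sums at a fixed large index, and often omit the argument $k$. Implied constants may depend on $A$, $b$, and $x^0$. Two sequences are related by $\simeq$ if their difference converges.

Put $R^k=\sum_{i<k}r^i$. Taking logarithms in (2.2) and using $\sum\|r^k\|^2<\infty$, we find that

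$$\log y_j^k\simeq k\log q_j-v_j^TR^k,\qquad j=1,\dots,n.\tag{3.2}$$

So the behavior of every component is governed by the single sequence $R^k$.

LEMMA 3.1. *For $0\le\ell\le d$ the following hold.*

(i) *For $j\in S_\ell$, the quotient $y_j^k/h_\ell$ tends to a limit $z_j^*>0$. If $\ell\ge1$, then it tends to $0$ for $j\in J_\ell\setminus S_\ell$, and $\sum_{j\in S_\ell}z_j^*P_\ell v_j=s_\ell$.*

(ii) $\Pi_\ell R^k\simeq L_\ell\,s_\ell$.

(iii) *$\sum_ky_j^k<\infty$ for $j\in N_\ell$.*

*Proof.* For $\ell=0$, (i) follows from Lemma 2.1. By (3.2), $v_j^TR^k$ then converges for all $j\in S_0$, which gives (ii). For $j\in N_0$ we have $y_j^{k+1}/y_j^k\to q_j<1$, which gives (iii).

Let $\ell\ge1$ and assume the claims at the lower levels. Put $z_j^k=y_j^k/h_\ell(k)$ for $j\in J_\ell$. The projector $P_\ell$ annihilates $p$ and the $v_j$ with $j\in S_0\cup\dots\cup S_{\ell-1}$. By (iii) at the lower levels,
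$$P_\ell R^k\simeq\sum_{i<k}h_\ell(i)\,U_\ell z^i.$$
For $j\in J_\ell$ we have $q_j=1$ and $\alpha_{j1}=\dots=\alpha_{j,\ell-1}=1$. By (ii) at the lower levels,
$$v_j^TR^k\simeq L_1+\dots+L_{\ell-1}+(P_\ell v_j)^TR^k.$$
Hence (3.1) and (3.2) give

$$\log z_j^k\simeq L_\ell-(P_\ell v_j)^TR^k\simeq\sum_{i<k}h_\ell(i)\big(\mathbf 1-U_\ell^TU_\ell z^i\big)_j.\tag{3.3}$$

Also $h_\ell z_j^k=y_j^k\to0$. So Lemma 2.4 applies and proves (i).

For $j\in S_\ell$, the left side of (3.3) converges and $(P_\ell v_j)^Ts_\ell=1$. Therefore $(P_\ell v_j)^T(R^k-L_\ell s_\ell)$ converges. These vectors $P_\ell v_j$ span $E_\ell$, and (ii) follows.

For $j\in N_\ell$, (3.3) and $U_\ell z^k\to s_\ell$ give $\log z_j^k\sim(1-\alpha_{j\ell})L_\ell$. Thus $y_j^k=O(h_\ell e^{-\gamma L_\ell})$ for some $\gamma>0$, and (iii) follows from the integral test. □

This yields our first main result.

THEOREM 3.2. *Let $A\ge0$, $b\ge0$, and $A^Tb>0$. For every $x^0>0$ there are constants $C_1,\dots,C_n>0$ such that the ISRA iterates satisfy*

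$$x_j^k\sim C_j\,q_j^k\prod_{\ell=1}^dL_{\ell-1}(k)^{-\alpha_{j\ell}},\qquad j=1,\dots,n.\tag{3.4}$$

*The numbers $d$, $q_j$, and $\alpha_{j\ell}$ depend only on $A$ and $b$. For $j\in S_\ell$, the right side of (3.4) is $C_jh_\ell(k)$. For all other $j$, it is summable.*

*Proof.* The vector $P_{d+1}r^k$ involves only the $y_j^k$ with $j\in N_0\cup\dots\cup N_d$, so it is summable. Lemma 3.1(ii) now gives $R^k\simeq\sum_{\ell=1}^dL_\ell s_\ell$. Substitute this in (3.2) and exponentiate. The last two claims follow from Lemmas 2.3 and 3.1(iii). □

It remains to study the error in the components with positive limits. For $0\le\ell\le d$, define

$$r_\ell^k=\Pi_\ell r^k-h_\ell s_\ell,\qquad H_\ell=\sum_{j\in S_\ell}z_j^*(\Pi_\ell v_j)(\Pi_\ell v_j)^T.\tag{3.5}$$

We regard $H_\ell$ as an operator on $E_\ell$, where it is positive definite. As in Theorem 1.1, let $T=Q_{S_0S_0}$ and $D=\operatorname{diag}(x_j^*/c_j)_{j\in S_0}$.

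LEMMA 3.3. *The matrix $DT$ is diagonalizable. Its eigenvalues lie in $[0,1]$ and include $1$, and the positive ones are the eigenvalues of $H_0$. If $\lambda$ is the smallest positive one, then*

$$\|r_0^{k+1}\|\le(1-\lambda+o(1))\|r_0^k\|+O\big(\|y_{J_1}^k\|^2+\|y_{N_0}^k\|\big).\tag{3.6}$$

*Proof.* The matrix $DT$ is similar to $D^{1/2}TD^{1/2}$. It is also nonnegative and fixes the positive vector $x^*_{S_0}$, so its spectral radius is $1$. If $A_0$ consists of the columns of $A$ indexed by $S_0$, then $T=A_0^TA_0$ and $H_0=A_0DA_0^T$. This proves the claims about eigenvalues.

For $j\notin N_0$, (2.2) gives $y_j^{k+1}-y_j^k=-y_j^{k+1}v_j^Tr^k$. Therefore
$$r_0^{k+1}-r_0^k=-\sum_{j\in S_0}y_j^{k+1}v_jv_j^Tr_0^k-\sum_{j\in J_1}y_j^{k+1}\Pi_0v_j\,v_j^Tr^k+O(\|y_{N_0}^k\|).$$
Here $\sum_{j\in S_0}y_j^{k+1}v_jv_j^T\to H_0$ and $y_{J_1}^{k+1}=O(\|y_{J_1}^k\|)=o(1)$. Since $r^k=r_0^k+O(\|y_{J_1}^k\|+\|y_{N_0}^k\|)$, we obtain (3.6). □

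### 3.1. When a Strictly Complementary Minimizer Exists

Suppose that $d=0$. The map $F$ is smooth near $x^*$, and with the indices in $S_0$ listed first,
$$M(x^*):=F'(x^*)=\begin{bmatrix}I-DT&-DQ_{S_0N_0}\\0&\operatorname{diag}(q_j)_{j\in N_0}\end{bmatrix}.$$
This is the rate matrix of [11]. Its eigenvalues lie in $[0,1]$. Its Jordan blocks have size at most two, because both diagonal blocks are diagonalizable.

The eigenvalue $1$ has multiplicity $n_0=\dim\ker T$. The largest of the other eigenvalues is

$$\rho(x^*)=\max\Big\{1-\lambda,\ \max_{j\in N_0}q_j\Big\}<1,\tag{3.7}$$

where an empty maximum is $0$. We define $M(\bar x)$ and $\rho(\bar x)$ in the same way at every point of $X^\circ=\{\bar x\in X^*:\bar x_{S_0}>0\}$. This set is open in an affine space of dimension $n_0$, and it consists of fixed points of $F$.

THEOREM 3.4. *Let $A\ge0$, $b\ge0$, and $A^Tb>0$, and suppose that (1.1) has a strictly complementary minimizer.*

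(a) *For every $x^0>0$, one of two cases holds. In the first, $x^k=x^*$ for all $k\ge1$, and we put $\theta=0$. In the second, there are an eigenvalue $\theta\in(0,\rho(x^*)]$ of $M(x^*)$, a number $\theta'\in(0,\theta)$, and vectors $u,u'$, not both zero, such that*
$$x^k-x^*=(ku+u')\,\theta^k+O(\theta'^k).$$
*In the second case, $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to\theta$.*

(b) *For Lebesgue almost every $x^0>0$, we have $\theta=\rho(x^*)$.*

*Proof.* (a) Put $e^k=x^k-x^*$ and $\theta=\limsup\|e^k\|^{1/k}$. By (3.4) and (3.6), both $y_{N_0}^k$ and $r^k$ are $O(\vartheta^k)$ for every $\vartheta>\rho(x^*)$. By (2.2), so is $y^{k+1}-y^k$. Hence $\theta\le\rho(x^*)$.

Suppose that $\theta=0$. Then $N_0=\emptyset$ by (3.4), so $x^*>0$. The class of $\log x^*$ is a fixed point of $\Phi$. By Lemma 2.6, near this point $\Phi$ can reduce the distance to it by at most a fixed factor. An orbit which converges faster than every geometric sequence must therefore reach the fixed point. Since $\Phi$ is injective, the orbit starts there, and $x^1=F(x^*)=x^*$.

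Suppose that $\theta>0$. We argue as in the classical theory of perturbed difference equations [7]. Choose $\theta'\in(\theta^2,\theta)$ so that $M=M(x^*)$ has no eigenvalue in $[\theta',\theta)$. Then
$$e^{k+1}-Me^k=O(\|e^k\|^2)=O(\theta'^k).$$
By Lemma 2.5, $e^k=M^k\bar e+O(\theta'^k)$ for some vector $\bar e$. By the definition of $\theta$, this vector has no component belonging to an eigenvalue greater than $\theta$, and it has a nonzero component belonging to $\theta$. The bound on the Jordan blocks gives the stated form.

(b) We use Irwin's approach [13] to stable manifolds. Fix a rational $\vartheta\in(0,1)$ and a point $\bar x\in X^\circ$ such that $\vartheta<\rho(\bar x)$ and $\vartheta$ is not an eigenvalue of $M(\bar x)$. Near $(\bar x,0)$ in $X^\circ\times\mathcal B_\vartheta$, define
$$\Psi(x',e)=\big(e^{k+1}-F(x'+e^k)+x'\big)_{k\ge0}.$$
We have $F(x'+e^k)-x'=\Lambda(x',e^k)e^k$ for a smooth matrix function $\Lambda$. Hence $\Psi$ is a $C^1$ map into $\mathcal B_\vartheta$.

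By Lemma 2.5, the derivative of $\Psi$ in $e$ at $(\bar x,0)$ is onto, and its kernel has dimension at most $n-n_0-1$. By the implicit function theorem, the zeros of $\Psi$ in some open neighborhood $\mathcal O\times\mathcal U$ of $(\bar x,0)$ form a $C^1$ manifold of dimension at most $n-1$. Thus
$$Z=\{x'+e^0:\ (x',e)\in\mathcal O\times\mathcal U,\ \Psi(x',e)=0,\ x'+e^0>0\}$$
is a null set in $\mathbb R^n$.

If $x\in Z$, then $x\circ\exp\psi\in Z$ for all sufficiently small $\psi\in\mathcal K$. Indeed, this changes only $e^0$ and leaves $F(x)$ unchanged. It follows that $\log Z+\mathcal K$ is a countable union of translates of $\log Z$. It is therefore null, and so is its image in $\mathbb R^n/\mathcal K$. By Lemma 2.6, the set of starting vectors whose orbits meet $Z$ is null.

For each $\vartheta$, countably many of the sets $\mathcal O$ cover all the points $\bar x$ considered above. Now suppose that $\theta<\rho(x^*)$. Choose a rational $\vartheta\in(\theta,\rho(x^*))$ which is not an eigenvalue of $M(x^*)$, and one of the covering sets $\mathcal O$ which contains $x^*$. For large $i$, the sequence $(x^{i+k}-x^*)_{k\ge0}$ lies in the corresponding $\mathcal U$, so $x^i\in Z$. Hence $x^0$ belongs to a fixed countable union of null sets. □

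### 3.2. When No Minimizer Is Strictly Complementary

Suppose now that $d\ge1$, and put
$$\varepsilon^*=\min\big(\{\lambda_{\min}(H_d)\}\cup\{\alpha_{jd}-1:j\in N_d\}\big)>0.$$
Lemma 3.1(i) gives $H_ds_d=s_d$, so $\varepsilon^*\le1$.

THEOREM 3.5. *Let $A\ge0$, $b\ge0$, and $A^Tb>0$, and suppose that the depth is $d\ge1$. For every $x^0>0$ there are vectors $u^1,\dots,u^d$ such that, for each $\varepsilon\in(0,\varepsilon^*)$,*

$$x^k=x^*+\sum_{\ell=1}^d\frac{u^\ell}{L_0(k)\cdots L_{\ell-1}(k)}+O\!\left(\frac{h_d(k)}{L_{d-1}(k)^{\varepsilon}}\right).\tag{3.8}$$

*The vector $u^\ell$ is supported in $S_0\cup\dots\cup S_\ell$, is positive on $S_\ell$, and satisfies $Au^\ell=s_\ell$. In particular,*

$$k(x^k-x^*)\to u^1\ne0,\qquad k^2\big(f(x^k)-f^*\big)\to\tfrac12\|s_1\|^2>0.\tag{3.9}$$

*The second limit does not depend on $x^0$. If $A$ has full column rank, then neither do the vectors $u^\ell$.*

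*Proof.* Put $\varphi_\ell=L_\ell^{-2}$ for $0\le\ell<d$, put $\varphi_d=L_{d-1}^{-\varepsilon}$, and let $\sigma_\ell=h_\ell\varphi_\ell$. Then $\sigma_0=k^{-2}$. Since $\varepsilon<1$, we have $\sigma_{\ell-1}=O(\sigma_\ell)$ for $1\le\ell\le d$. Theorem 3.2 and Lemma 3.1 give

$$y_j^k=O(\sigma_\ell)\quad(j\in N_0\cup\dots\cup N_\ell),\qquad y_j^k=O(h_\ell/L_\ell)\quad(j\in J_{\ell+1}).\tag{3.10}$$

*Step 1: $r_\ell^k=O(\sigma_\ell)$ for $0\le\ell\le d$.* For $\ell=0$ this follows from (3.6) and (3.10). Consequently $r^k=O(1/k)$.

Let $\ell\ge1$ and assume the claim at the lower levels. For $j\in J_\ell$ put $z_j^k=y_j^k/h_\ell$, and let
$$\omega^k=\sum_{j\in J_\ell}z_j^k\,\Pi_\ell v_j-s_\ell\in E_\ell.$$
By (3.10), $r_\ell^k=h_\ell\omega^k+O(\sigma_\ell)$. By (2.2) and (3.1),
$$\log(z_j^{k+1}/z_j^k)=h_1+\dots+h_\ell-v_j^Tr^k+O(k^{-2}).$$
Insert $r^k=\sum_{i\le\ell}(h_is_i+r_i^k)+P_{\ell+1}r^k$ and use the induction hypothesis. This gives

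$$\log\frac{z_j^{k+1}}{z_j^k}=(1-\alpha_{j\ell})h_\ell-v_j^Tr_\ell^k-v_j^TP_{\ell+1}r^k+O(\sigma_{\ell-1}),\qquad j\in J_\ell.\tag{3.11}$$

The logarithm is $O(1/k)$, so the same formula holds for $z_j^{k+1}/z_j^k-1$. Multiply that formula by the bounded quantity $z_j^k$. By (3.10), $P_{\ell+1}r^k=O(h_\ell/L_\ell)$. The first and third terms on the right then contribute $O(\sigma_\ell)$ in each of the three possible cases:

- For $j\in S_\ell$, both terms vanish.
- For $j\in N_\ell$, both are $O(h_\ell z_j^k)=O(y_j^k)=O(\sigma_\ell)$.
- For $j\in J_{\ell+1}$, we have $\ell<d$. The first term vanishes, and the third is $O(h_\ell/L_\ell^2)$ because $z_j^k=O(1/L_\ell)$.

Thus $z_j^{k+1}-z_j^k=-h_\ell z_j^kv_j^T\omega^k+O(\sigma_\ell)$ for all $j\in J_\ell$. By Lemma 3.1(i),
$$\omega^{k+1}=\big(I-h_\ell(H_\ell+o(1))\big)\omega^k+O(h_\ell\varphi_\ell).$$

We finish this step as in Chung's lemma [6]. Choose $0<\gamma'<\gamma<\lambda_{\min}(H_\ell)$, with $\gamma'=\varepsilon$ if $\ell=d$. For large $k$,
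$$\|\omega^{k+1}\|\le(1-\gamma h_\ell)\|\omega^k\|+Ch_\ell\varphi_\ell(k),\qquad\varphi_\ell(k+1)\ge(1-\gamma'h_\ell)\varphi_\ell(k).$$
If $C'\ge C/(\gamma-\gamma')$, then the inequality $\|\omega^k\|\le C'\varphi_\ell(k)$ passes from $k$ to $k+1$. Hence $\omega^k=O(\varphi_\ell)$, which completes Step 1. Together with (3.10), it gives

$$r^k=\sum_{\ell=1}^dh_\ell s_\ell+O(\sigma_d).\tag{3.12}$$

*Step 2: the components.* Put $\tau_\ell^k=\sum_{i\ge k}r_\ell^i\in E_\ell$. By the integral test,
$$\sum_{i\ge k}\sigma_\ell(i)=O(1/L_\ell)\quad(\ell<d),\qquad\sum_{i\ge k}\sigma_d(i)=O(\varphi_d).$$
Hence $\|\tau_\ell^k\|^2=O(\varphi_\ell)$.

Let $j\in S_\ell$. If $\ell\ge1$, sum (3.11) from $k$ to infinity and note that $1/L_{\ell-1}=O(\varphi_\ell)$. If $\ell=0$, sum the relation $\log(y_j^{k+1}/y_j^k)=-v_j^Tr_0^k+O(k^{-4})$ instead. In both cases $\log\big(y_j^k/(h_\ell z_j^*)\big)=v_j^T\tau_\ell^k+O(\varphi_\ell)$. Therefore

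$$y_j^k=z_j^*\big(h_\ell+h_\ell v_j^T\tau_\ell^k\big)+O(\sigma_\ell),\qquad j\in S_\ell.\tag{3.13}$$

*Step 3: eliminating the vectors $\tau_\ell^k$.* Let $z^{(\ell)}\in\mathbb R^n$ have the entries $z_j^*$ on $S_\ell$ and zeros elsewhere. Define $G:W_d\to\mathbb R^n$ by $(G\xi)_j=z_j^*v_j^T\Pi_\ell\xi$ for $j\in S_\ell$, $0\le\ell\le d$, and by $(G\xi)_j=0$ for all other $j$. With $\xi^k=\sum_{\ell=0}^dh_\ell\tau_\ell^k$, relations (3.10) and (3.13) say that

$$y^k=z^{(0)}+\sum_{\ell=1}^dh_\ell z^{(\ell)}+G\xi^k+O(\sigma_d).\tag{3.14}$$

The operator $VG$ maps $E_\ell$ into $W_\ell$. It is thus block triangular on $E_0\oplus\dots\oplus E_d$, with diagonal blocks $H_0,\dots,H_d$. So it is invertible and maps each $W_\ell$ onto itself. Apply $V$ to (3.14), use $Vz^{(0)}=p$, and compare with (3.12). We get
$$\xi^k=\sum_{\ell=1}^dh_\ell\,(VG)^{-1}\big(s_\ell-Vz^{(\ell)}\big)+O(\sigma_d).$$
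Substitution in (3.14) proves (3.8), with
$$u^\ell=\operatorname{diag}(w)^{-1}\Big[z^{(\ell)}+G(VG)^{-1}\big(s_\ell-Vz^{(\ell)}\big)\Big].$$

This formula gives $Au^\ell=s_\ell$. By Lemma 3.1(i), $s_\ell-Vz^{(\ell)}\in W_{\ell-1}$. Hence the second term in the brackets is supported in $S_0\cup\dots\cup S_{\ell-1}$, which proves the claims about the support. Finally, (3.9) follows from (3.8), (3.12), and (2.1), since $\mu^Tx^k$ decays geometrically. □

## 4. Sharpness and Examples

We first show that Theorem 3.2 gives all the restrictions on the componentwise rates. A *profile of depth $d$* is a function
$$q^k\prod_{\ell=1}^dL_{\ell-1}(k)^{-\alpha_\ell},\qquad0<q\le1,\quad\alpha_\ell\in\mathbb R.$$
It is summable exactly when $q<1$, or when $q=1$ and the first exponent different from $1$ exists and exceeds $1$. A list of $n$ profiles of depth $d$ is *admissible* if it contains each of $h_0,\dots,h_d$ and all its other members are summable. Repetitions are allowed.

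THEOREM 4.1. *A list of $n$ profiles of depth $d$ occurs in (3.4), for some problem of depth $d$, if and only if it is admissible. In that case $A$ can be chosen positive, of size $2n\times n$, and of full column rank.*

*Proof.* Necessity is part of Theorem 3.2, since each $S_\ell$ is nonempty. Conversely, let an admissible list with parameters $q_j,\alpha_{j\ell}$ be given, and let $S_\ell$ be the set of indices with profile $h_\ell$.

In $\mathbb R^{2n}$, put $g_1=n^{-1/2}(\mathbf 1,0)$ and $g_2=n^{-1/2}(0,\mathbf 1)$. In the orthogonal complement of $g_1,g_2$, choose orthonormal vectors $e_1,\dots,e_d$ and vectors $t_1,\dots,t_n$ orthogonal to them, as follows. For each $\ell$, the $t_j$ with $j\in S_\ell$ are the vertices of a simplex with centroid $0$. The remaining $t_j$ are nonzero. The different simplices and the remaining $t_j$ lie in mutually orthogonal subspaces. This requires $n-1$ dimensions in all. Set
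$$a_j=\beta\big(q_jg_1+(2-q_j)g_2\big)+\sum_{\ell=1}^d\alpha_{j\ell}e_\ell+t_j,\qquad b=g_1/\beta,$$
with $\beta$ so large that $A>0$.

The average of the $a_j$ over $S_\ell$ is $\beta(g_1+g_2)+e_1+\dots+e_\ell$, and these $d+1$ averages are independent. In a linear relation among the $a_j$, the vectors $t_j$ force the coefficients to be constant on each $S_\ell$ and zero elsewhere. Hence $A$ has full column rank.

The vector $p=(g_1+g_2)/(2\beta)$ is a positive combination of the $a_j$ with $j\in S_0$. Also $a_j^Tp=1$ and $a_j^Tb=q_j$. By the optimality conditions, the unique minimizer has image $p$ and support $S_0$. Moreover $v_j=a_j$, and the numbers $q_j$ have their prescribed values.

Inductively, $W_{\ell-1}$ is spanned by $g_1+g_2$, by $e_1,\dots,e_{\ell-1}$, and by the $t_j$ with $j\in S_0\cup\dots\cup S_{\ell-1}$. The set $J_\ell$ consists of the remaining indices with $q_j=\alpha_{j1}=\dots=\alpha_{j,\ell-1}=1$. Equal weights $1/|S_\ell|$ on $S_\ell$ give $U_\ell z=e_\ell$. Admissibility gives $v_j^Te_\ell=\alpha_{j\ell}\ge1$ on $J_\ell$, with equality on $S_\ell$. So this $z$ solves (2.3), and it is the only solution because $U_\ell$ has independent columns. Thus $s_\ell=e_\ell$, and the chain has the prescribed sets, exponents, and depth. □

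The following examples are exact calculations. In them, $e_j$ denotes the $j$th coordinate vector.

EXAMPLE 4.2. Let $A$ be the $n\times n$ upper triangular matrix of ones, $n\ge2$, and let $b=e_1$. Then $x^*=e_1$, $\mu=0$, and $v_j=e_1+\dots+e_j$. The chain has $S_\ell=\{\ell+1\}$ and $s_\ell=e_{\ell+1}$. So $d=n-1$, the largest value allowed by Lemma 2.3. Also $u^\ell=e_{\ell+1}-e_\ell$, and for every $x^0>0$,
$$1-x_1^k\sim\frac1k,\qquad x_2^k\sim\frac1k,\qquad x_3^k\sim\frac1{k\log k},\qquad x_4^k\sim\frac1{k\log k\,\log\log k},\quad\dots$$

For $n=2$ we have $\varepsilon^*=1$. The quotient $t_k=x_1^k/x_2^k$ satisfies $t_{k+1}=t_k+1-1/(t_k+1)$, and so $t_k=k-\log k+O(1)$. Since $x_2^{k+1}=1/(t_k+2)$, we get $x_2^k-1/k\sim k^{-2}\log k$. Hence (3.8) can fail for $\varepsilon=\varepsilon^*$.

EXAMPLE 4.3. Let
$$A=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\end{bmatrix}.$$
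The limit is $x^*=(1-t,t,1-t)^T$ for some $t\in(0,1)$, and $DT$ has the eigenvalues $0$, $1-t$, and $1$. Theorem 1.1 does not apply, because $T$ is singular. Direct substitution shows that $x^1=x^*$ exactly when $x_1^0=x_3^0$. For every other starting vector, Theorem 3.4(a) gives Q–linear convergence with factor $t=x_2^*$. So the factor can depend on $x^0$, and the exceptional set in Theorem 3.4(b) can be nonempty.

REMARK 4.4. Theorem 3.4(b) turns lower bounds for $\rho(x^*)$ into lower bounds for the actual rate. Suppose that $d=0$, that $T$ has positive entries, and that $\operatorname{rank}T\ge2$. Put $\chi=\max_{i,j\in S_0}Q_{jj}/Q_{ij}$. Then
$$\operatorname{tr}(DT)=\sum_{j\in S_0}\frac{x_j^*Q_{jj}}{(Qx^*)_j}\le\chi.$$
One of the positive eigenvalues of $DT$ equals $1$. Hence, for almost every $x^0$,
$$\theta\ge1-\lambda\ge1-\frac{\chi-1}{\operatorname{rank}T-1}.$$
If the entries of $A$ are independent and uniform on $[0,1]$, and $m\to\infty$ with $\log n=o(m)$, then Hoeffding's inequality gives $\chi\le4/3+o(1)$ with probability tending to one. This is consistent with the slow rates observed in [11, Section 4].

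## 5. Final Remarks

For nonnegative data with $A^Tb>0$, the choice between linear and sublinear convergence of ISRA depends only on whether a strictly complementary minimizer exists. In the sublinear case the error has exact order $1/k$, although individual components can decay at any of the rates in Theorem 4.1.

The expansion (3.8) also justifies extrapolation when $d\ge1$. We have $2h_1(2k)=h_1(k)$, and $2h_\ell(2k)-h_\ell(k)=O(h_\ell/\log k)$ for $\ell\ge2$. Therefore
$$2x^{2k}-x^k-x^*=O\big(h_d(k)\,L_{d-1}(k)^{-\varepsilon}\big).$$
These errors are summable, while those of $x^k$ are not. The extrapolated vectors need not be nonnegative, but projecting them on the nonnegative orthant cannot increase the error.

Our results are asymptotic for fixed $A$, $b$, and $x^0$. We have not estimated how many steps are needed before the expansions become accurate. The results also do not cover the Lee–Seung algorithm [15] with both factors updated, since there the matrix playing the role of $A$ changes at every step.

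## References

[1] G. E. B. Archer and D. M. Titterington, *The Image Space Reconstruction Algorithm (ISRA) as an alternative to the EM algorithm for solving positive linear inverse problems*, Statistica Sinica, 5 (1995), 77–96.

[2] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, *The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness*, arXiv:2211.08043.

[3] R. Badeau, N. Bertin, and E. Vincent, *Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization*, IEEE Trans. Neural Networks, 21 (2010), 1869–1881.

[4] M. W. Birch, *Maximum likelihood in three-way contingency tables*, J. Roy. Statist. Soc. Ser. B, 25 (1963), 220–233.

[5] H. Chen and A. M.-C. So, *On the iterate convergence of Bregman projected gradient method*, arXiv:2608.05035.

[6] K. L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., 25 (1954), 463–483.

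[7] C. V. Coffman, *Asymptotic behavior of solutions of ordinary difference equations*, Trans. Amer. Math. Soc., 110 (1964), 22–51.

[8] M. E. Daube-Witherspoon and G. Muehllehner, *An iterative image space reconstruction algorithm suitable for volume ECT*, IEEE Trans. Med. Imaging, MI-5 (1986), 61–66.

[9] A. R. De Pierro, *On the convergence of the iterative image space reconstruction algorithm for volume ECT*, IEEE Trans. Med. Imaging, MI-6 (1987), 174–175.

[10] P. P. B. Eggermont, *Multiplicative iterative algorithms for convex programming*, Linear Algebra Appl., 130 (1990), 25–42.

[11] J. Han, L. Han, M. Neumann, and U. Prasad, *On the rate of convergence of the Image Space Reconstruction Algorithm*, Operators and Matrices, 3 (2009), 41–58.

[12] M. H. Holmes, *Scale-invariant solutions of overdetermined linear systems*, arXiv:2612.48639.

[13] M. C. Irwin, *On the stable manifold theorem*, Bull. London Math. Soc., 2 (1970), 196–198.

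[14] Z. Ji and M. Telgarsky, *Risk and parameter convergence of logistic regression*, arXiv:1803.07300.

[15] D. D. Lee and H. S. Seung, *Algorithms for non-negative matrix factorization*, Advances in Neural Information Processing Systems 13, 2000.

[16] F. Sha, L. K. Saul, and D. D. Lee, *Multiplicative updates for nonnegative quadratic programming in support vector machines*, Advances in Neural Information Processing Systems 15, 2002.

[17] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, *The implicit bias of gradient descent on separable data*, J. Mach. Learn. Res., 19 (2018); arXiv:1710.10345.

[18] *Critical convergence and transition laws for Tyler and Sinkhorn iterations*, preprint, arXiv:2612.50700.
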